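# A short proof of the intersection rule for generalized sequential normal compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the intersection rule for generalized sequential normal compactness of two locally closed sets in a product of Asplund spaces, under its original compactness and qualification assumptions. The proof applies the extremal principle to the two sets and a Bishop–Phelps cone. We then recover the rules of Wang, Yang and Long for inverse images, sums and compositions of closed-graph multifunctions, and the accompanying normal cone and coderivative formulas, under their assumptions.

*2020 Mathematics Subject Classification.* 49J52, 49J53.

*Key words and phrases.* Sequential normal compactness, extremal principle, Bishop–Phelps cone, coderivative, Asplund space.

## 1. Introduction and preliminaries

Normal compactness conditions allow one to pass from weak\* convergence of normals to norm convergence. Wang, Yang and Long [12] developed a calculus for generalized sequential normal compactness (GSNC), which contains the usual conditions of this kind. Its central result is the intersection rule [12, Theorem 2.1], which is quoted there from Wang and Wang [11] and extends a theorem of Mordukhovich and Wang [9]. We prove this rule, and then the principal rules that [12] builds on it, without using any result of those papers.

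The standard route to such theorems, in [9] and [5, Section 3.3], goes through the fuzzy intersection rule [8], [5, Lemma 3.1]. That lemma is proved by replacing the given sets with auxiliary nonconvex sets in $X\times\mathbb R$, applying the extremal principle, and recovering normals to the original sets by estimates and a case analysis. Related arguments for infinite systems appear in [3, 6].

Here the two sets are left unchanged. An approximate normal to their intersection determines a convex cone, and the two sets form an extremal system with this cone in $X$ itself. The extremal principle then supplies normals to the original sets directly, so the lifting, the recovery estimates and the case analysis disappear. The cone is that of Bishop and Phelps [1], and the idea of adjoining a cone of improving directions to the constraints goes back to Dubovitskii and Milyutin [2]. The exchange of convergence between the two sets in Step 2 below follows [9], and the reduction of mappings to intersections follows [9, 12].

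Throughout,
$$X=\prod_{j\in J_X}X_j,\qquad Y=\prod_{j\in J_Y}Y_j,\qquad Z=\prod_{j\in J_Z}Z_j$$
are finite products of real Asplund spaces, and hence are Asplund. Products carry the sum norm, the three index sets are regarded as disjoint, and $\mathbb B^*$ is the closed dual unit ball. For $x\in\Omega\subset X$ and $\varepsilon\ge0$, put
$$\widehat N_\varepsilon(x;\Omega):=\Big\{x^*\in X^*\ \Big|\ \limsup_{u\to x,\ u\in\Omega\setminus\{x\}}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le\varepsilon\Big\},\qquad \widehat N:=\widehat N_0 .$$
At an isolated point this set is $X^*$. Clearly $\widehat N(x;\Omega)+\varepsilon\mathbb B^*\subset\widehat N_\varepsilon(x;\Omega)$.

We call $(x_k^*)$ a *normal sequence* to $\Omega$ at $\bar x$ if $x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega)$ for some $x_k\to\bar x$ in $\Omega$ and some positive $\varepsilon_k\downarrow0$. The weak\* limits of such sequences form the normal cone $N(\bar x;\Omega)$. A sequence in $X^*$ *vanishes on* $I\subset J_X$ if its $j$th component tends to zero in norm for each $j\in I$. In this language the definitions of [12] read as follows.

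**Definition 1.1.** Let $I,J\subset J_X$.

(i) A set $\Omega$ is *GSNC at $\bar x$ with respect to $I$ through $J$* if every weak\* null normal sequence to $\Omega$ at $\bar x$ that vanishes on $J$ also vanishes on $I$. For brevity we say that $\Omega$ *has $[I\mid J]$* at $\bar x$. The cases $[I\mid J_X\setminus I]$ and $[I\mid\emptyset]$ are partial sequential normal compactness (PSNC) and strong PSNC with respect to $I$.

(ii) A pair $\{\Omega_1,\Omega_2\}$ satisfies the *mixed qualification condition at $\bar x$ with respect to $I$* if weak\* convergent normal sequences to $\Omega_1$ and $\Omega_2$ at $\bar x$ are both weak\* null whenever their sum is weak\* null and vanishes on $I$. The weakest case, $I=J_X$, is the *limiting qualification condition*.

For $F\colon X\rightrightarrows Y$, we write $x^*\in D_N^*F(\bar x,\bar y)(y^*)$ if some normal sequence to $\operatorname{gph}F$ at $(\bar x,\bar y)$ converges weak\* to $(x^*,-y^*)$. Requiring norm convergence of the second component defines $D_M^*F$, and requiring it of the first defines $\widetilde D_M^*F$. The kernel of a multifunction consists of the points whose image contains $0$. A multifunction $S$ is *inner semicompact* at $\bar w$ if, whenever $w_k\to\bar w$ and $S(w_k)\neq\emptyset$, some selection $s_k\in S(w_k)$ has a convergent subsequence.

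Besides elementary functional analysis, we use two classical facts about an Asplund space $X$. The standard route uses both as well.

**(W)** Every bounded sequence in $X^*$ has a weak\* convergent subsequence; see [5].

**(E)** *The extremal principle* ([4, 7]; [5, Theorem 2.20]). Let $A_1,\dots,A_n\subset X$, $n\ge2$, be closed near a common point $x$. Suppose that, for some neighborhood $U$ of $x$, there are arbitrarily small vectors $a_i$ with $U\cap\bigcap_i(A_i+a_i)=\emptyset$. Then for every $\varepsilon>0$ there are $p_i\in A_i$ with $\|p_i-x\|\le\varepsilon$ and $p_i^*\in\widehat N(p_i;A_i)+\varepsilon\mathbb B^*$ such that
$$\sum_i p_i^*=0,\qquad \sum_i\|p_i^*\|=1 .$$

Section 2 proves the intersection rule and the GSNC rules for mappings. Section 3 obtains the differentiation formulas from the same argument.

## 2. GSNC calculus in Asplund spaces

Call four subsets $J_{11},J_{12},J_{21},J_{22}$ of an index set $J$ *admissible in $J$* if
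$$J_{11}\cap J_{12}=J_{21}\cap J_{22}=\emptyset,\qquad J_{11}\cup J_{21}=J .$$
We begin with the main result, [12, Theorem 2.1].

**Theorem 2.1.** *Let $\Omega_1,\Omega_2\subset X$ be closed near $\bar x\in\Omega_1\cap\Omega_2$, and let $J_{11},J_{12},J_{21},J_{22}$ be admissible in $J_X$. Assume that, at $\bar x$:*

(i) *$\Omega_i$ has $[J_{i1}\mid J_{i2}]$ for $i=1,2$;*

(ii) *$\Omega_1$ has $[J_{22}\mid\emptyset]$ or $\Omega_2$ has $[J_{12}\mid\emptyset]$;*

(iii) *$\{\Omega_1,\Omega_2\}$ satisfies the mixed qualification condition with respect to $J_{12}\cup J_{22}$.*

*Then $\Omega_1\cap\Omega_2$ has $[J_{11}\cap J_{21}\mid J_{12}\cup J_{22}]$ at $\bar x$.*

*Proof.* All normal sequences are taken at $\bar x$.

*Step 1.* Let $x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega_1\cap\Omega_2)$ be any bounded normal sequence with $\inf_k\|x_k^*\|>0$. Discarding finitely many terms, we may assume that $\|x_k^*\|>2\varepsilon_k$ and that both sets are closed near $x_k$. Consider the nonzero closed convex cone
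$$K_k:=\{h\in X\mid\langle x_k^*,h\rangle\ge2\varepsilon_k\|h\|\}.$$
By the definition of $\varepsilon_k$-normals, $x_k$ is the only common point of $\Omega_1$, $\Omega_2$ and $x_k+K_k$ in some neighborhood $U$ of $x_k$. For $0\ne h\in K_k$ we have $h+K_k\subset K_k\setminus\{0\}$. Thus shifting the third set by such an $h$, however small, leaves no common point in $U$.

Apply (E) to these three sets with $\varepsilon=\varepsilon_k$. We obtain normal sequences $(u_k^*)$ to $\Omega_1$ and $(v_k^*)$ to $\Omega_2$ such that
$$\|u_k^*\|+\|v_k^*\|+\|u_k^*+v_k^*\|=1$$
and $-(u_k^*+v_k^*)\in\widehat N(p_k;x_k+K_k)+\varepsilon_k\mathbb B^*$ for some $p_k\in x_k+K_k$.

Since $p_k+K_k\subset x_k+K_k$, the elements of $\widehat N(p_k;x_k+K_k)$ are nonpositive on $K_k$. Now $K_k$ is exactly the set on which all members of $x_k^*+2\varepsilon_k\mathbb B^*$ are nonnegative. This ball is convex, is weak\* compact and misses $0$, so it generates a weak\* closed convex cone. The bipolar theorem therefore gives $\lambda_k\ge0$ with
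$$u_k^*+v_k^*\in\lambda_k(x_k^*+2\varepsilon_k\mathbb B^*)+\varepsilon_k\mathbb B^* .$$
In particular $\lambda_k(\|x_k^*\|-2\varepsilon_k)\le1+\varepsilon_k$, so $(\lambda_k)$ is bounded. Using (W), pass to a subsequence along which $\lambda_k\to\lambda\ge0$ and $(u_k^*)$, $(v_k^*)$ converge weak\*. Then
$$\|u_k^*+v_k^*-\lambda x_k^*\|\to0,\qquad \|u_k^*\|+\|v_k^*\|\ge\tfrac12. \tag{2.1}$$

*Step 2.* Suppose that these sequences $(u_k^*)$, $(v_k^*)$ are weak\* null and that their sum vanishes on $J_{12}\cup J_{22}$. We show from (i) and (ii) that
$$(u_k^*)\text{ vanishes on }J_{11},\qquad (v_k^*)\text{ vanishes on }J_{21},\qquad \lambda>0. \tag{2.2}$$
By symmetry, assume the first alternative in (ii). Then $(u_k^*)$ vanishes on $J_{22}$, and hence so does $(v_k^*)$. By (i), $(v_k^*)$ vanishes on $J_{21}$, which contains $J_{12}$ by admissibility. Hence $(u_k^*)$ vanishes on $J_{12}$, and by (i) on $J_{11}$.

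If $\lambda=0$, then $\|u_k^*+v_k^*\|\to0$. Both sequences then vanish on $J_{11}\cup J_{21}=J_X$, contrary to (2.1). This proves (2.2).

*Step 3.* If the theorem fails, there is a weak\* null normal sequence $(x_k^*)$ to $\Omega_1\cap\Omega_2$ that vanishes on $J_{12}\cup J_{22}$ and satisfies $\inf_k\|x_{jk}^*\|>0$ for some $j\in J_{11}\cap J_{21}$. It is bounded by the uniform boundedness principle, so Step 1 applies. By (2.1), the sum $(u_k^*+v_k^*)$ is weak\* null and vanishes on $J_{12}\cup J_{22}$. By (iii), both summands are weak\* null, so (2.2) holds. The $j$th component of (2.1) now gives $\|x_{jk}^*\|\to0$, a contradiction. $\square$

We turn to mappings. A single verification of (i)–(iii) will serve for inverse images, sums and compositions. Given $G\colon X\rightrightarrows Y$ and $F\colon Y\rightrightarrows Z$, put
$$\Omega_1:=\operatorname{gph}G\times Z,\qquad \Omega_2:=X\times\operatorname{gph}F,\qquad C:=\Omega_1\cap\Omega_2. \tag{2.3}$$

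**Theorem 2.2.** *Let $G$ and $F$ have closed graphs, and let $(\bar x,\bar y,\bar z)\in C$. Let $J_{X1},J_{X2}\subset J_X$ be disjoint, let $J_{Z1},J_{Z2}\subset J_Z$ be disjoint, and let $J_{Y11},J_{Y12},J_{Y21},J_{Y22}$ be admissible in $J_Y$. With the graphs considered at $(\bar x,\bar y)$ and $(\bar y,\bar z)$, assume that:*

(a) *$\operatorname{gph}G$ has $[J_{X1}\cup J_{Y11}\mid J_{X2}\cup J_{Y12}]$ and $\operatorname{gph}F$ has $[J_{Y21}\cup J_{Z1}\mid J_{Y22}\cup J_{Z2}]$;*

(b) *$\operatorname{gph}G$ has $[J_{Y22}\mid\emptyset]$ or $\operatorname{gph}F$ has $[J_{Y12}\mid\emptyset]$;*

(c) *$D_N^*F(\bar y,\bar z)(0)\cap\ker D_N^*G(\bar x,\bar y)=\{0\}$. Here $D_M^*F$ may replace $D_N^*F$ if $J_{Z2}=J_Z$, and $\widetilde D_M^*G$ may replace $D_N^*G$ if $J_{X2}=J_X$.*

*Then $\Omega_1,\Omega_2$ satisfy the assumptions of Theorem 2.1 at $(\bar x,\bar y,\bar z)$ with*
$$\begin{aligned}J_{11}&=J_{X1}\cup J_{Y11}\cup J_Z,& J_{12}&=J_{X2}\cup J_{Y12},\\ J_{21}&=J_X\cup J_{Y21}\cup J_{Z1},& J_{22}&=J_{Y22}\cup J_{Z2}.\end{aligned}$$
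*Consequently, at this point $C$ has*
$$\big[\,J_{X1}\cup(J_{Y11}\cap J_{Y21})\cup J_{Z1}\ \big|\ J_{X2}\cup J_{Y12}\cup J_{Y22}\cup J_{Z2}\,\big]. \tag{2.4}$$

*Proof.* The four index sets are admissible. Varying the graph variable and the free variable separately in the definition of $\varepsilon$-normals shows that normal sequences to $\Omega_1$ and $\Omega_2$ have the form
$$u_k^*=(a_k^*,b_k^*,o(1)),\qquad v_k^*=(o(1),c_k^*,d_k^*). \tag{2.5}$$
Here $(a_k^*,b_k^*)$ and $(c_k^*,d_k^*)$ are normal sequences to $\operatorname{gph}G$ and $\operatorname{gph}F$, and $o(1)$ tends to zero in norm. Thus (a) gives (i), and (b) gives (ii).

If the sequences (2.5) converge weak\* and their sum is weak\* null, their limits are $(0,-y^*,0)$ and $(0,y^*,0)$ with $y^*\in D_N^*F(\bar y,\bar z)(0)\cap\ker D_N^*G(\bar x,\bar y)$. If the sum vanishes on $J_Z$, then $\|d_k^*\|\to0$, so $y^*\in D_M^*F(\bar y,\bar z)(0)$. If it vanishes on $J_X$, then $\|a_k^*\|\to0$, so $y^*\in\ker\widetilde D_M^*G(\bar x,\bar y)$. Hence each version of (c) gives (iii). $\square$

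The three operations are linear images of sets of the form $C$, and we pass to these images by the following observation.

**(L)** *Let $C$ be closed, let $T$ be a bounded linear operator, and let $w\mapsto C\cap T^{-1}(w)$ be inner semicompact at $\bar w\in T(C)$. Then every normal sequence $(w_k^*)$ to $T(C)$ at $\bar w$ has a subsequence along which $(T^*w_k^*)$ is a normal sequence to $C$ at a point of $C\cap T^{-1}(\bar w)$.*

Indeed, let $w_k^*\in\widehat N_{\varepsilon_k}(w_k;T(C))$. Along a subsequence, choose convergent $q_k\in C\cap T^{-1}(w_k)$. Their limit lies in $C\cap T^{-1}(\bar w)$, and $\|Tq-w_k\|\le\|T\|\,\|q-q_k\|$ gives $T^*w_k^*\in\widehat N_{\|T\|\varepsilon_k}(q_k;C)$.

Passing to subsequences is harmless when verifying GSNC, because a sequence vanishes on $I$ if each of its subsequences has a further subsequence that does.

**Theorem 2.3.** *Let $G\colon X\rightrightarrows Y$ have a closed graph, let $\Theta\subset Y$ be closed, and let $S(x):=G(x)\cap\Theta$ be inner semicompact at $\bar x\in G^{-1}(\Theta):=\{x\mid S(x)\neq\emptyset\}$. Let $J_{X1},J_{X2}\subset J_X$ be disjoint, and let $J_{Y1},J_{Y2}\subset J_Y$ be disjoint. For every $\bar y\in S(\bar x)$, assume that:*

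(a) *$\operatorname{gph}G$ has $[J_{X1}\cup J_{Y1}\mid J_{X2}\cup J_{Y2}]$ at $(\bar x,\bar y)$;*

(b) *$\Theta$ has $[J_Y\setminus J_{Y1}\mid J_{Y1}]$ and $[J_{Y2}\mid\emptyset]$ at $\bar y$;*

(c) *$N(\bar y;\Theta)\cap\ker D_N^*G(\bar x,\bar y)=\{0\}$, where $\widetilde D_M^*$ may replace $D_N^*$ if $J_{X2}=J_X$.*

*Then $G^{-1}(\Theta)$ has $[J_{X1}\mid J_{X2}]$ at $\bar x$.*

*Proof.* In Theorem 2.2 take $Z=\{0\}$, $J_Z=\emptyset$, $\operatorname{gph}F=\Theta\times\{0\}$ and
$$(J_{Y11},J_{Y12},J_{Y21},J_{Y22})=(J_{Y1},\,J_{Y2},\,J_Y\setminus J_{Y1},\,J_{Y1}).$$
Note that $D_N^*F(\bar y,0)(0)=N(\bar y;\Theta)$. Now combine (2.4) with (L) for $T(x,y,0)=x$, whose adjoint is $T^*x^*=(x^*,0,0)$. $\square$

**Theorem 2.4.** *Let $F_1,F_2\colon X\rightrightarrows Y$ have closed graphs, and let*
$$S(x,y):=\{(y_1,y_2)\in F_1(x)\times F_2(x)\mid y_1+y_2=y\}$$
*be inner semicompact at $(\bar x,\bar y)\in\operatorname{gph}(F_1+F_2)$. Let $J_{X11},J_{X12},J_{X21},J_{X22}$ be admissible in $J_X$, and let $J_{Yi1},J_{Yi2}\subset J_Y$ be disjoint for each $i=1,2$. For every $(\bar y_1,\bar y_2)\in S(\bar x,\bar y)$, with $\operatorname{gph}F_i$ considered at $(\bar x,\bar y_i)$, assume that:*

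(a) *$\operatorname{gph}F_i$ has $[J_{Xi1}\cup J_{Yi1}\mid J_{Xi2}\cup J_{Yi2}]$ for $i=1,2$;*

(b) *$\operatorname{gph}F_1$ has $[J_{X22}\mid\emptyset]$ or $\operatorname{gph}F_2$ has $[J_{X12}\mid\emptyset]$;*

(c) *$D_N^*F_1(\bar x,\bar y_1)(0)\cap[-D_N^*F_2(\bar x,\bar y_2)(0)]=\{0\}$, where $D_M^*$ may replace both occurrences of $D_N^*$ if $J_{Y12}=J_{Y22}=J_Y$.*

*Then, at $(\bar x,\bar y)$, the set $\operatorname{gph}(F_1+F_2)$ has*
$$\big[\,(J_{X11}\cap J_{X21})\cup J_{Y11}\cup J_{Y21}\ \big|\ J_{X12}\cup J_{X22}\cup J_{Y12}\cup J_{Y22}\,\big].$$

*Proof.* Apply Theorem 2.2 in $Y\times X\times Y$ with $G=F_1^{-1}$ and $F=F_2$. Its condition (c) holds because, by definition,
$$\ker D_N^*G(\bar y_1,\bar x)=-D_N^*F_1(\bar x,\bar y_1)(0),\qquad \ker\widetilde D_M^*G(\bar y_1,\bar x)=-D_M^*F_1(\bar x,\bar y_1)(0).$$
Combine (2.4) with (L) for $T(y_1,x,y_2)=(x,y_1+y_2)$, whose adjoint is $T^*(x^*,y^*)=(y^*,x^*,y^*)$. $\square$

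**Theorem 2.5.** *Let $G$, $F$ and the index sets be as in Theorem 2.2, and let $S(x,z):=G(x)\cap F^{-1}(z)$ be inner semicompact at $(\bar x,\bar z)\in\operatorname{gph}(F\circ G)$. Assume* (a)–(c) *of that theorem for every $\bar y\in S(\bar x,\bar z)$. Then $\operatorname{gph}(F\circ G)$ has $[J_{X1}\cup J_{Z1}\mid J_{X2}\cup J_{Z2}]$ at $(\bar x,\bar z)$.*

*Proof.* Combine (2.4) with (L) for $T(x,y,z)=(x,z)$, whose adjoint is $T^*(x^*,z^*)=(x^*,0,z^*)$. $\square$

Theorem 2.3 contains [12, Theorem 2.2], Theorem 2.4 contains [12, Theorems 2.4–2.6], and Theorem 2.5 contains [12, Theorems 2.11 and 2.12].

## 3. Generalized differentiation under GSNC

Steps 1 and 2 also give the intersection formula for normal cones. We state it for sequences, with an error that is small in norm, since this form handles the normal and mixed coderivatives together. Compare the approach to intersection formulas through metric inequalities in [10].

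**Theorem 3.1.** *In Theorem 2.1, replace* (iii) *by the weaker limiting qualification condition. Let $(x_k^*)$ be a bounded normal sequence to $\Omega_1\cap\Omega_2$ at $\bar x$. Then, along a subsequence,*
$$x_k^*=u_k^*+v_k^*+o(1),$$
*where $(u_k^*)$ and $(v_k^*)$ are weak\* convergent normal sequences to $\Omega_1$ and $\Omega_2$ at $\bar x$. In particular,*
$$N(\bar x;\Omega_1\cap\Omega_2)\subset N(\bar x;\Omega_1)+N(\bar x;\Omega_2).$$

*Proof.* If a subsequence of $(x_k^*)$ tends to zero in norm, take $u_k^*=v_k^*=0$. Otherwise Step 1, which uses none of (i)–(iii), applies to a tail of the sequence and gives (2.1). If $\lambda=0$, then $\|u_k^*+v_k^*\|\to0$, and the limiting qualification condition makes both sequences weak\* null. Step 2 then gives $\lambda>0$, which is absurd. So $\lambda>0$, and we divide $u_k^*$ and $v_k^*$ by $\lambda$. The inclusion follows by taking weak\* limits. $\square$

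For a partition $J_1,\dots,J_4$ of $J_X$, the choice
$$(J_{11},J_{12},J_{21},J_{22})=(J_2\cup J_3,\ J_1,\ J_1\cup J_4,\ J_2) \tag{3.1}$$
gives [12, Theorem 3.1]. In each part of the next theorem, the index sets permit the mixed-coderivative version of the qualification condition (c).

**Theorem 3.2.** *Let $D^*$ denote either $D_N^*$ or $D_M^*$.*

(i) *Under the assumptions of Theorem 2.3 with $J_{X1}=\emptyset$ and $J_{X2}=J_X$,*
$$N(\bar x;G^{-1}(\Theta))\subset\bigcup_{\bar y\in S(\bar x)}D_N^*G(\bar x,\bar y)\big(N(\bar y;\Theta)\big).$$

(ii) *Under the assumptions of Theorem 2.4 with $J_{Yi1}=\emptyset$ and $J_{Yi2}=J_Y$ $(i=1,2)$, for all $y^*\in Y^*$,*
$$D^*(F_1+F_2)(\bar x,\bar y)(y^*)\subset\bigcup_{(\bar y_1,\bar y_2)\in S(\bar x,\bar y)}\big[D^*F_1(\bar x,\bar y_1)(y^*)+D^*F_2(\bar x,\bar y_2)(y^*)\big].$$

(iii) *Under the assumptions of Theorem 2.5 with $J_{X1}=J_{Z1}=\emptyset$, $J_{X2}=J_X$ and $J_{Z2}=J_Z$, for all $z^*\in Z^*$,*
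$$D^*(F\circ G)(\bar x,\bar z)(z^*)\subset\bigcup_{\bar y\in S(\bar x,\bar z)}D_N^*G(\bar x,\bar y)\big(D^*F(\bar y,\bar z)(z^*)\big).$$

*Proof.* Let $x^*$ belong to the left-hand side, and let $(w_k^*)$ be a normal sequence witnessing this. It converges weak\*, so it is bounded. Apply (L) with the corresponding operator $T$ from Section 2. By Theorem 2.2, Theorem 3.1 applies to the resulting normal sequence to $C$. In the notation (2.5), we obtain along a subsequence
$$T^*w_k^*=(a_k^*,\ b_k^*+c_k^*,\ d_k^*)+o(1), \tag{3.2}$$
where $(b_k^*)$ and $(c_k^*)$ have weak\* limits $b^*$ and $c^*$.

In (ii), the left side of (3.2) is $(-y_k^*,x_k^*,-y_k^*)$, with weak\* limit $(-y^*,x^*,-y^*)$. So $x^*=b^*+c^*$, and $a_k^*,d_k^*\to-y^*$ weak\*, and in norm if $y_k^*\to y^*$ in norm. Hence $b^*\in D^*F_1(\bar x,\bar y_1)(y^*)$ and $c^*\in D^*F_2(\bar x,\bar y_2)(y^*)$.

In (iii), the left side is $(x_k^*,0,-z_k^*)$. So $(a_k^*,b_k^*)\to(x^*,-c^*)$ weak\*. Also $d_k^*\to-z^*$ weak\*, and in norm if $z_k^*\to z^*$ in norm. Hence $x^*\in D_N^*G(\bar x,\bar y)(c^*)$ and $c^*\in D^*F(\bar y,\bar z)(z^*)$.

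Part (i) is the case $Z=\{0\}$, $\operatorname{gph}F=\Theta\times\{0\}$ of (iii). $\square$

**Remark 3.3.** Part (i) is [12, Theorem 3.2]. Part (ii), with the choice (3.1), is [12, Theorem 3.3]. Part (iii), with $J_{Y12}=J_{Y22}=\emptyset$, contains [12, Theorem 3.7], because $\ker\widetilde D_M^*G(\bar x,\bar y)=-D_M^*G^{-1}(\bar y,\bar x)(0)$. In [12], the cases $D^*=D_M^*$ call for separate arguments, since they do not follow from the normal cone inclusion. The norm-small error in (3.2) makes those arguments unnecessary.
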